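# CONVERGENCE AND LOCKING WITHOUT RELAXATION IN THE FULLY DISCRETE CONTROL OF PARABOLIC VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bergounioux and Zidani discretize the optimal control of a parabolic obstacle problem with piecewise linear states and piecewise constant multipliers, after relaxing the constraints by a parameter $\varepsilon>0$. We determine how much relaxation is needed. We consider regular data, an initial state strictly above the obstacle, quasi-uniform meshes in dimension at most three, and steps with $h^2=o(\tau)$. Under a Slater-type condition, the optimal values converge if $\varepsilon\to0$ with $\varepsilon\ge Ch^4$. They converge even for $\varepsilon=0$ if the obstacle is replaced by its Ritz projection. For the interpolated obstacle the order $h^4$ is sharp. Below it, Union Jack meshes force the controls to oscillate, and we give an explicit lower bound for the resulting cost. The unrelaxed problem can be solvable on all fine meshes and still fail to converge.

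**Key words.** Parabolic obstacle problem, Complementarity constraints, Finite elements, Locking.

**AMS Classification:** 49J40, 49M25, 65M60

## 1. Introduction.

### 1.1. Formulation of the problem.

Let $\Omega\subset\mathbb R^d$, $d\le3$, be the interior of a convex polytope with boundary $\Gamma$, and let $Q=\Omega\times]0,T[$. The operator $Ay=-\sum D_j(a_{jk}D_ky)$ is uniformly elliptic, with $a_{jk}=a_{kj}\in\mathcal C^1(\overline\Omega)$. For a constant $b\ge0$ we put
$$\mathcal L=\partial_t+A,\qquad a(y,z)=\int_\Omega\sum_{j,k}a_{jk}D_ky\,D_jz\,dx+b\int_\Gamma yz\,ds .$$
A triple $(y,v,\theta)$ with $v,\theta\in L^q(Q)$ is called *complementary* if
$$\mathcal Ly+f(y)=v+\theta\ \text{ in }Q,\qquad \frac{\partial y}{\partial n_A}+by=0\ \text{ on }\Gamma\times]0,T[,\qquad y(0)=y_o,\tag{1.1}$$
$$y\ge\psi,\qquad\theta\ge0,\qquad\theta\,(y-\psi)=0 .\tag{1.2}$$
We write $Q_\theta=\{\theta>0\}$. Let $\mathcal D$ be the set of complementary triples satisfying
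$$\|v\|_{q,Q}\le M,\qquad\|\theta\|_{q,Q}\le\widetilde M,\qquad\max_{\overline Q}F(x,t,y(x,t))\le0 .\tag{1.3}$$
A triple is *strictly feasible* if these three inequalities are strict. The control problem, in the slack variable form of [4], is
$$(\mathcal P)\qquad\min_{\mathcal D}\ J(y,v)=\int_Q\big(L(x,t,y)+G(x,t,v)\big)\,dx\,dt+\int_\Omega\ell(x,y(T))\,dx .$$
We suppose throughout that $\mathcal D\neq\emptyset$ and that the following hold.

**(H1)** $f$ is Lipschitz.

**(H2)** $q\ge2$, $q>\frac d2+1$, and $q<6$ if $d=3$.

**(H3)** If $z\in H^1(\Omega)$ and $a(z,\cdot)=\langle g,\cdot\rangle_\Omega$ with $g\in L^2(\Omega)$, then $\|z\|_{H^2}\le C(\|g\|_{2,\Omega}+\|z\|_{2,\Omega})$. This is true for $A=-\Delta$ [7, §3.2]. We write $z\in D(A)$ when $g\in L^q(\Omega)$.

**(H4)** $\psi\in\mathcal C^1([0,T];\mathcal C^2(\overline\Omega))$, $y_o\in D(A)$, and $y_o>\psi(\cdot,0)$ on $\overline\Omega$.

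**(H5)** $F,L,G$ are continuous on $\overline Q\times\mathbb R$, and $\ell$ on $\overline\Omega\times\mathbb R$. Moreover $|L|+|\ell|\le C(1+y^2)$, $|G|\le C(1+|v|^q)$, and $G-\frac\alpha2v^2$ is convex in $v$ for some $\alpha\ge0$.

Following the relaxation idea of [3], the authors of [4] replace (1.2) and the state constraint by integral inequalities with a tolerance $\varepsilon$. They then discretize with a mesh size $h$ and a time step $\tau$, keeping $\varepsilon>0$ fixed. According to their Remark 4.3, the tolerance serves only to make the discrete feasible set nonempty, and is superfluous once this is known. We ask whether that is so. We answer the question for $h^2=o(\tau)$, which is the range where the error estimate of [4] gives convergence.

- Under a Slater-type condition, $\varepsilon\ge C_*h^4$ suffices on all quasi-uniform meshes. With the Ritz projection of the obstacle in place of its interpolant, $\varepsilon=0$ suffices (Theorem 4.1).
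- Suppose that $\alpha>0$, that $\varepsilon=o(h^4)$, and that the solution is unique and strictly feasible. Convergence for every admissible bound $\widetilde M$ is then equivalent to a pointwise consistency condition on the discrete obstacle (Theorem 4.2).
- For $A=-\Delta$, the interpolated obstacle and Union Jack meshes, a tolerance $\varepsilon=o(h^4)$ adds at least $2\alpha\int_Q\gamma\theta$ to the cost, whatever $\widetilde M$ is (Theorem 4.3). In the plane, $\gamma=\max(-\frac14\Delta\psi,\frac12\Delta\psi)$.

So feasibility does not imply convergence. In the example of Section 4.4, the unrelaxed scheme converges on one mesh and fails on another with the same nodes and congruent triangles.

The discretizations in [13, 2] impose the variational inequality at the nodes, and the one in [1] penalizes it. In both cases every control has a discrete state. Mixed methods with piecewise constant multipliers [8] constrain only the element means of the state, and add bubbles or stabilizing terms. The scheme of [4] with $\varepsilon=0$ is more rigid, because the multiplier may act on a simplex only if all its vertices are in contact. We know of no earlier convergence result or counterexample for it.

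Several ingredients are classical. The finite element Laplacian is known not to be pointwise consistent (see for instance [9]). We also use Maz'ya's smooth truncation [12], Graves' iteration [6], and the idea behind the Lewy–Stampacchia inequality [11]. The main new steps are a one-sided estimate which allows residuals to be removed without violating the obstacle (Section 3), and a lower bound for the oscillation of the controls (Proposition 4.2).

**Notation.** The norm of $L^p(E)$ is $\|\cdot\|_{p,E}$, and $1_E$ is the indicator function of $E$. The open ball is $\mathbb B(x,r)$, and $z^\pm=\max(\pm z,0)$. Constants $c,C>0$ do not depend on $h$ or $\tau$.

### 1.2. Preliminaries.

For $g\in L^q(Q)$ and a continuous initial value, the weak solution of $\mathcal Ly=g$ with the boundary condition in (1.1) belongs to $\mathcal C(\overline Q)$ [14, Theorem 5.5] and to $W^{2,1,q}_{loc}(Q)$ [10, Chapter IV]. In both spaces it depends continuously on $g$. Let $X$ be the set of these solutions with $y(0)=y_o$. Since the derivatives of a Sobolev function vanish almost everywhere on a level set, every $y\in X$ satisfies
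$$\nabla y=\nabla\psi\quad\text{and}\quad\mathcal Ly=\mathcal L\psi\qquad\text{a.e. on }\{y=\psi\}.\tag{1.4}$$

**Lemma 1.1.** *Let $y\in X$ with $y\ge\psi$, let $Z\subset Q\cap\{y=\psi\}$ be compact, and let $\eta>0$. There is $\tilde y\in X$ such that $\tilde y\ge\psi$, $\tilde y=\psi$ near $Z$, and $\|\tilde y-y\|_{\infty,Q}+\|\mathcal L\tilde y-\mathcal Ly\|_{q,Q}\le\eta$.*

*Proof -* Maz'ya's inequality [12, Chapter 8] states that
$$\int_{\{u>0\}}|\nabla u|^{2q}u^{-q}\,dx\le C\int|D^2u|^q\,dx$$
for nonnegative, compactly supported $u\in W^{2,q}(\mathbb R^d)$. Put $w=y-\psi$. Applying the inequality to cutoffs of $w(t)$ gives $1_{\{w>0\}}|\nabla w|^2/w\in L^q_{loc}(Q)$.

Take $\xi\in\mathcal C_c^\infty(Q)$ with $0\le\xi\le1$ and $\xi=1$ near $Z$. Take a smooth $H$ with $0\le H(r)\le r$, $H(r)=r$ on $[0,1]$, and $H=0$ on $[2,\infty[$. For $u_s=s\,\xi H(w/s)$, the chain rule and (1.4) give, on $\operatorname{supp}\xi$,
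$$|\mathcal Lu_s|\le Cs+C\,1_{\{0<w<2s\}}\big(|\mathcal Lw|+|\nabla w|+|\nabla w|^2/w\big).$$
This tends to $0$ in $L^q$ as $s\to0$. Hence $\tilde y=y-u_s$ has the required properties for small $s$. ■

## 2. The discretized problem.

### 2.1. Grids and discrete operators.

Let $\mathcal F_h$ be conforming, shape regular and quasi-uniform simplicial triangulations of $\overline\Omega$, with largest diameter $h$. Put $t_i=i\tau$, $\tau=T/N$ and $I_i=]t_{i-1},t_i]$. From now on $\delta=(h,\tau)$ runs through a sequence with
$$\delta\to0,\qquad h^2/\tau\to0 .$$

Let $\mathcal Y_h$ be the space of continuous piecewise affine functions. Its nodes are $x_j$, its nodal basis is $(\varphi_j)$, and $m_j=\int_\Omega\varphi_j$. The norm $|z|_p=(\sum m_j|z_j|^p)^{1/p}$ is uniformly equivalent to $\|z\|_{p,\Omega}$ on $\mathcal Y_h$.

An element of $\mathcal Y_\delta$ is a family $(z^i)_{0\le i\le N}$ in $\mathcal Y_h$. We identify it with the function equal to $z^i$ on $I_i$, and put $\partial z^i=(z^i-z^{i-1})/\tau$. Let $\mathcal V_h$ and $\mathcal V_\delta$ be the spaces of functions which are constant on each simplex $K$ and on each *cell* $K\times I_i$, respectively. The $L^2$ projection onto either space is denoted by $\Pi$.

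We define operators with values in $\mathcal Y_h$ by
$$(Bg)_j=\frac1{m_j}\int_\Omega g\varphi_j\,dx,\qquad(A_hz)_j=\frac{a(z,\varphi_j)}{m_j},$$
and we put $\mathcal L_\delta z=B\partial z+A_hz$. On functions of $(x,t)$, the operator $B$ also averages over $I_i$. Both $B$ and $\Pi$ are contractions in $L^p$, and they converge strongly to the identity for $p<\infty$.

Let $I_h$ be the nodal interpolation. Let $E_h$ be the Ritz projection for a coercive form $a+c_o\langle\cdot,\cdot\rangle_\Omega$. By (H2), (H3) and the standard error and inverse estimates [5], there is $\beta>0$ such that
$$\begin{aligned}\|z-E_hz\|_{2,\Omega}+h\|\nabla(z-E_hz)\|_{2,\Omega}&\le Ch^2\|z\|_{H^2},\\ \|z-E_hz\|_{\infty,\Omega}+\|\nabla(z-E_hz)\|_{q,\Omega}&\le Ch^\beta\|z\|_{H^2}.\end{aligned}\tag{2.1}$$

The discrete obstacle is either the *interpolated obstacle* $\psi^i_\delta=I_h\psi(t_i)$, as in [4], or the *projected obstacle* $\psi_\delta^i=E_h\psi(t_i)$. Its *consistency defect* is
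$$r_\delta^i=A_h\big(\psi^i_\delta-\psi(t_i)\big).$$
In the first case, the interpolation estimates give $\|r_\delta\|_{\infty,Q}\le C\|D_x^2\psi\|_{\infty,Q}$. In the second, $r^i_\delta=c_oB(\psi(t_i)-\psi^i_\delta)$ tends to $0$ uniformly. In both cases
$$\mathcal L_\delta\psi_\delta-r_\delta\to\mathcal L\psi\quad\text{uniformly on compact subsets of }Q.\tag{2.2}$$

### 2.2. The discrete constraints.

The implicit Euler scheme of [4] reads
$$\mathcal L_\delta y_\delta+Bf(y_\delta)=B(v_\delta+\theta_\delta),\qquad y^0_\delta=E_hy_o,\tag{2.3}$$
with $(y_\delta,v_\delta,\theta_\delta)\in\mathcal Y_\delta\times\mathcal V_\delta\times\mathcal V_\delta$. Put $w_\delta=y_\delta-\psi_\delta$. For $\varepsilon\ge0$, let $\mathcal D^\varepsilon_\delta$ be the set of solutions of (2.3) such that $\|v_\delta\|_{q,Q}\le M$, $\|\theta_\delta\|_{q,Q}\le\widetilde M$, $\theta_\delta\ge0$, and
$$\int_Q(w_\delta^-)^2\le\varepsilon,\qquad\int_Q\big(F^+(x,t,y_\delta)\big)^2\le\varepsilon,\qquad\Big(\int_Q\theta_\delta w_\delta\Big)^2\le\varepsilon .\tag{2.4}$$
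Problem $(\mathcal P^\varepsilon_\delta)$ is to minimize $J$ over $\mathcal D^\varepsilon_\delta$, with $\inf\emptyset=+\infty$. For small $\tau$ this set is compact, so the problem is solvable whenever it is feasible. We always assume that $\varepsilon=\varepsilon(\delta)\to0$. The choice $\varepsilon\equiv0$ is allowed.

**Lemma 2.1.** *Let $(y_\delta,v_\delta,\theta_\delta)\in\mathcal D_\delta^\varepsilon$. Then*
$$\max_i\|y_\delta^i\|_{H^1}+\|\partial y_\delta\|_{2,Q}+\sqrt\tau\,\|\nabla\partial y_\delta\|_{2,Q}\le C.\tag{2.5}$$
*Along a subsequence, $y_\delta\to y$ in $L^\infty(0,T;L^2(\Omega))$ and $(v_\delta,\theta_\delta)\rightharpoonup(v,\theta)$ in $L^q(Q)^2$. The limit belongs to $\mathcal D$, and*
$$\liminf J(y_\delta,v_\delta)\ge J(y,v)+\frac\alpha2\liminf\|v_\delta-v\|^2_{2,Q}.\tag{2.6}$$

*Proof -* Test the scheme with $\partial y^i_\delta$ and use
$$2\tau\,a(y^i,\partial y^i)=a(y^i,y^i)-a(y^{i-1},y^{i-1})+\tau^2a(\partial y^i,\partial y^i).$$
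The discrete Gronwall inequality gives (2.5). By Ascoli's theorem, the piecewise affine interpolants in time are relatively compact in $\mathcal C([0,T];L^2(\Omega))$. Passing to the limit in (2.3) gives (1.1). The conditions (2.4) give (1.2) and the state constraint, using Fatou's lemma for the latter.

The terms of $J$ involving the state converge, and the integral of $G-\frac\alpha2v^2$ is weakly lower semicontinuous. Finally, $\|v_\delta\|_{2,Q}^2=\|v\|_{2,Q}^2+\|v_\delta-v\|^2_{2,Q}+o(1)$. This proves (2.6). ■

For such a subsequence we say that the triples *converge weakly*. The same argument shows that $\mathcal D$ is sequentially compact in this sense, and that $(\mathcal P)$ has a solution.

**Lemma 2.2.** *Let $y\in X$ with $y\ge\psi$. For small $\delta$ there are $y_\delta\in\mathcal Y_\delta$ with $y_\delta^0=E_hy_o$ and $y_\delta\ge\psi_\delta$ in $Q$, such that*
$$\begin{gathered}y_\delta\to y\ \text{ in }L^\infty(Q),\qquad\mathcal L_\delta y_\delta\to\mathcal Ly\ \text{ in }L^q(Q),\\(\nabla y_\delta,\partial y_\delta)\to(\nabla y,\partial_ty)\ \text{ in }L^q_{loc}(Q).\end{gathered}\tag{2.7}$$

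*Proof -* We first disregard the obstacle. If $y\in\mathcal C^1([0,T];D(A))$, take $y^i_\delta=E_hy(t_i)$. Then (2.7) follows from (2.1) and the identity $A_hE_hz=B(Az+c_o(z-E_hz))$, valid for $z\in D(A)$.

In general, $y-y_o$ has zero initial value and right-hand side $\mathcal Ly-Ay_o$. Approximate this right-hand side in $L^q(Q)$ by functions of $\mathcal C_c^\infty(Q)$. The corresponding solutions are continuous on $\overline Q$ together with all their time derivatives, so they lie in $\mathcal C^1([0,T];D(A))$. A diagonal argument gives (2.7).

Now let $u$ solve $\mathcal Lu=0$, $u(0)=1$, with the same boundary condition. For small $t_*$, the function $\zeta=t_*^{-1}\int_0^{t_*}u\,dt$ belongs to $D(A)$ and satisfies $\zeta\ge\frac12$. For $s>0$, the function $y+st\zeta\in X$ is strictly above $\psi$ on $\overline Q$, by (H4). Its approximations therefore lie above $\psi_\delta$ for small $\delta$. We conclude by letting $s\to0$ slowly. ■

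## 3. Construction of exactly complementary discrete triples.

A small residual in (2.3) cannot in general be moved into the control, because $B$ need not map $\mathcal V_h$ onto $\mathcal Y_h$. We show that it can be shared between the control and a *nonnegative* correction of the state with small support.

### 3.1. A one-sided estimate.

For $x\in\overline\Omega$, let $\mathcal F_h(x,s)$ be the set of simplices meeting $\mathbb B(x,sh)$.

**Lemma 3.1.** *There is $R\ge1$ with the following property. For every $\Lambda\ge R$ there is $C_\Lambda$ such that, if $\Lambda h\le1$, $x\in\overline\Omega$ and $\phi\in\mathcal Y_h$,*
$$\max_{\mathcal F_h(x,\Lambda)}|\phi|\le C_\Lambda\Big(\max_{\mathcal F_h(x,\Lambda)}|\Pi\phi|+h^2\max_{|x_j-x|<Rh}(A_h\phi)_j^+\Big).$$

*Proof -* Let $\mu$ be the left-hand side and $\nu$ the first maximum on the right. Suppose that $K$ and $K'$ share a facet. The values of $\phi$ at the two remaining vertices differ by $(d+1)(\Pi\phi|_K-\Pi\phi|_{K'})$. Hence
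$$\Big|\max_K|\phi|-\max_{K'}|\phi|\Big|\le(d+1)\,\big|\Pi\phi|_K-\Pi\phi|_{K'}\big|.\tag{3.1}$$
Since $\mathbb B(x,\Lambda h)\cap\Omega$ is convex, the set $\mathcal F_h(x,\Lambda)$ is connected through facets. It has at most $C\Lambda^d$ members, so each of them satisfies
$$\mu-C'_\Lambda\nu\le\max_K|\phi|\le\nu+h|\nabla\phi|_K| .$$
If $\mu\le2(C'_\Lambda+1)\nu$, we are done. Otherwise
$$\mu/2\le h|\nabla\phi|\le C\mu\quad\text{on every }K\in\mathcal F_h(x,\Lambda).$$

In the rest of the proof, $c$ and $C$ do not depend on $R$ or $\Lambda$. Put
$$\zeta=\Big(1-\frac{|\cdot-x|}{Rh}\Big)^+,\qquad z=I_h\big(\zeta(\mu+\phi)\big).$$
Then $0\le z\le2\mu$, and $z_j=0$ unless $|x_j-x|<Rh$. For $K\in\mathcal F_h(x,R)$, let $\zeta_K=\max_K\zeta$. The nodal values of $z-\zeta_K(\mu+\phi)$ on $K$ are at most $2\mu/R$ in modulus. Thus $|\nabla z-\zeta_K\nabla\phi|\le C\mu/(Rh)$ on $K$.

We sum over $K$ and use $\sum|K|\zeta_K\ge\int_\Omega\zeta\ge c(Rh)^d$. The boundary term of $a(\phi,z)$ is at most $C\mu^2(Rh)^{d-1}$ in modulus. Therefore
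$$a(\phi,z)\ge\mu^2h^{d-2}\big(cR^d-CR^{d-1}\big).$$
On the other hand,
$$a(\phi,z)=\sum_jm_j(A_h\phi)_jz_j\le C\mu(Rh)^d\max_{|x_j-x|<Rh}(A_h\phi)_j^+ .$$
Fixing $R$ large enough proves the lemma. ■

### 3.2. Absorption of residuals.

**Proposition 3.1.** *Let $\Lambda\ge R$. For small $\delta$ there is a union of simplices $\Omega_\Lambda$, with $|\Omega_\Lambda|\le C\Lambda^{-d}$, having the following property. Given $\hat y\in\mathcal Y_\delta$ and $\hat g\in\mathcal V_\delta$, put $\rho=\mathcal L_\delta\hat y+Bf(\hat y)-B\hat g$. Then there are $z\in\mathcal Y_\delta$ and $g\in\mathcal V_\delta$ such that $z^0=0$, $z\ge0$, $z=0$ outside $\Omega_\Lambda$, and*
$$\mathcal L_\delta(\hat y+z)+Bf(\hat y+z)=B(\hat g+g),\qquad\|g\|_{q,Q}+h^{-2}\|z\|_{q,Q}\le C_\Lambda\|\rho\|_{q,Q}.$$

*Proof - Step 1: the stationary linear case.* Choose a maximal $\Lambda h$-separated subset of $\overline\Omega$. It has at most $C(\Lambda h)^{-d}$ points $x$. Let $\Omega_\Lambda$ be the union of the corresponding sets $\mathcal F_h(x,R)$, and let $S$ be the set of nodes in the balls $\mathbb B(x,Rh)$. The balls $\mathbb B(x,\Lambda h)$ cover $\overline\Omega$ with bounded overlap. With $1/q+1/q'=1$, Lemma 3.1 therefore gives
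$$|\phi|_{q'}\le C_\Lambda\big(\|\Pi\phi\|_{q',\Omega}+h^2|1_S(A_h\phi)^+|_{q'}\big)\qquad\forall\phi\in\mathcal Y_h,\tag{3.2}$$
where the positive part is taken at the nodes.

Consider the compact convex set
$$\{A_hz-Bg\ :\ g\in\mathcal V_h,\ \|g\|_{q,\Omega}\le1,\ z\in\mathcal Y_h,\ z\ge0,\ z_j=0\text{ off }S,\ |z|_q\le h^2\}.$$
For the pairing $\sum m_j\rho_j\phi_j$, its support function is the bracket in (3.2). So it contains the $|\cdot|_q$-ball of radius $1/C_\Lambda$.

We apply this at each time level. For every $\rho\in\mathcal Y_\delta$ we obtain $(z,g)$ with the required sign, support and bound, and with $\rho+A_hz=Bg$.

*Step 2: the remaining terms.* For $z^0=0$, put
$$\mathcal N(z)=B\partial z+B\big(f(\hat y+z)-f(\hat y)\big).$$
This map has Lipschitz constant at most $2/\tau+C$ in $L^q(Q)$. Start with $\rho_0=\rho$ and $Z_{-1}=0$. Given $\rho_n$, let $(z_n,g_n)$ be provided by Step 1, and set
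$$Z_n=Z_{n-1}+z_n,\qquad\rho_{n+1}=\mathcal N(Z_n)-\mathcal N(Z_{n-1}).$$
For small $\delta$,
$$\|\rho_{n+1}\|_{q,Q}\le C_\Lambda h^2(2/\tau+C)\|\rho_n\|_{q,Q}\le\tfrac12\|\rho_n\|_{q,Q}.$$
The sums $z=\sum z_n$ and $g=\sum g_n$ satisfy $\rho+\mathcal N(z)+A_hz=Bg$, which is the desired equation. ■

### 3.3. The recovery theorem.

The main case of the next result is $\sigma_\delta=0$. The general case is used in Remark 4.2.

**Theorem 3.1.** *Let $(y,v,\theta)$ be complementary. Let $\sigma_\delta\in\mathcal V_\delta$ be bounded in $L^\infty(Q)$, with*
$$\|r_\delta-B\sigma_\delta\|_{1,Q_\theta}\to0,\qquad\theta+\sigma_\delta\ge0\ \text{ a.e. in }Q_\theta .$$
*For small $\delta$ there are solutions of (2.3) with $w_\delta\ge0$, $\theta_\delta\ge0$ and $\theta_\delta w_\delta=0$, such that*
$$\|y_\delta-y\|_{\infty,Q}+\|v_\delta-v\|_{q,Q}+\|\theta_\delta-\theta-1_{Q_\theta}\sigma_\delta\|_{q,Q}\to0 .$$

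*Proof -* Fix $\Lambda\ge R$ and $\eta\in]0,1[$. Below, $o(1)$ denotes a function tending to $0$ in $L^q(Q)$ as $\delta\to0$.

*Step 1: enforcing contact.* Choose a compact set $Z\subset Q_\theta\cap\{y=\psi\}$ with $|Q_\theta\setminus Z|\le\eta$, and let $\tilde y$ be given by Lemma 1.1. Choose an open set $U$ with $Z\subset U\subset Q$, $\tilde y=\psi$ in $U$, and $|U\setminus Z|\le\eta$. Take $\omega\in\mathcal C_c^\infty(U)$ with $0\le\omega\le1$ and $\omega=1$ near $Z$.

Let $\tilde y_\delta$ be given by Lemma 2.2 for $\tilde y$, and put
$$e=\psi_\delta-\tilde y_\delta,\qquad\hat y=\tilde y_\delta+\omega\circ e,\qquad\text{where }(\omega\circ e)^i_j=\omega(x_j,t_i)\,e^i_j .$$
Then $\hat y^0=E_hy_o$, $\hat y\ge\psi_\delta$, and $\hat y\to\tilde y$ uniformly. For small $\delta$, we also have $\hat y=\psi_\delta$ on all cells meeting $Z$.

At an interior node,
$$m_j\big[A_h(\omega\circ e)-\omega\circ A_he\big]_j=\sum_ka(\varphi_k,\varphi_j)(\omega_k-\omega_j)(e_k-e_j)+e_j\,a(I_h\omega,\varphi_j).$$
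Here $|a(\varphi_k,\varphi_j)|\le Ch^{d-2}$ and $|a(I_h\omega,\varphi_j)|\le C_\omega m_j$. Moreover
$$\partial(\omega\circ e)^i_k=\omega^i_k\,\partial e^i_k+\partial\omega_k^i\,e_k^{i-1}.$$
So $\mathcal L_\delta(\omega\circ e)-\omega\circ\mathcal L_\delta e$ is bounded in $L^q$ by the $L^q$ norms of $e$, $\nabla e$ and $\partial e$ on a compact subset of $U$. These norms tend to $0$. By (2.2) and (2.7),
$$\mathcal L_\delta\hat y=\mathcal L\tilde y+\omega r_\delta+o(1).\tag{3.3}$$

*Step 2: the residual.* Put $s_\delta=\theta+1_{Q_\theta}\sigma_\delta\ge0$ and $\hat g=\Pi(v+s_\delta)$. Since $\Pi(1_{Q_\theta}\sigma_\delta)=\sigma_\delta\Pi1_{Q_\theta}$, we have $\Pi s_\delta=s_\delta+o(1)$. Also $B(\chi\sigma_\delta)=\chi B\sigma_\delta+o(1)$ for $\chi\in\mathcal C(\overline Q)$, and by density for $\chi=1_{Q_\theta}$. Hence
$$B\hat g=v+\theta+1_{Q_\theta}r_\delta+o(1).$$
The functions $\omega$ and $1_{Q_\theta}$ differ on a set of measure at most $2\eta$, and $r_\delta$ is bounded. By (3.3), the residual $\rho$ of $(\hat y,\hat g)$ satisfies
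$$\limsup\|\rho\|_{q,Q}\le C\eta^{1/q}.$$

*Step 3: the discrete triple.* Let $(z,g)$ be given by Proposition 3.1. Let $Z_\delta$ be the union of the cells $K\times I_i$ which meet $Z$ and satisfy $K\not\subset\Omega_\Lambda$. Define
$$y_\delta=\hat y+z,\qquad\theta_\delta=1_{Z_\delta}\Pi s_\delta,\qquad v_\delta=\hat g+g-\theta_\delta .$$
This triple solves (2.3). It satisfies $w_\delta\ge0$ and $\theta_\delta\ge0$, and $w_\delta=0$ on $Z_\delta$.

Since $\tau\ge h^2$ for small $\delta$, an inverse estimate and (H2) give
$$\|z\|_{\infty,Q}\le C_\Lambda h^{2-(d+2)/q}\|\rho\|_{q,Q}\to0 .$$
Next, $|Q_\theta\setminus Z_\delta|\le\eta+C\Lambda^{-d}$, and $0\le s_\delta\le\theta+C$ vanishes outside $Q_\theta$. So $\limsup\|\theta_\delta-s_\delta\|_{q,Q}$ is small when $\eta$ and $1/\Lambda$ are small. Finally,
$$v_\delta-v=g+(s_\delta-\theta_\delta)+o(1),\qquad\limsup\|g\|_{q,Q}\le C_\Lambda\eta^{1/q}.$$
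Choose first $\Lambda$ large and then $\eta$ small, and take a diagonal sequence. ■

## 4. Convergence of the optimal values.

### 4.1. Sufficient conditions.

We use the following Slater-type condition. It holds, in particular, if some solution of $(\mathcal P)$ is strictly feasible.

**(S)** $\inf(\mathcal P)$ is the infimum of $J$ over the strictly feasible triples.

**Theorem 4.1.** *Assume (S). There is $C_*$ such that $(\mathcal P^\varepsilon_\delta)$ is solvable for small $\delta$, and $\inf(\mathcal P_\delta^\varepsilon)\to\inf(\mathcal P)$, in each of the following cases:*

*i) the obstacle is projected, and $\varepsilon\ge0$;*

*ii) the obstacle is interpolated, $r_\delta\to0$ in $L^1(Q)$, and $\varepsilon\ge0$;*

*iii) the obstacle is interpolated, and $\varepsilon\ge C_*h^4$.*

*If $\alpha>0$, every sequence of discrete optimal controls has a subsequence converging in $L^2(Q)$ to an optimal control of $(\mathcal P)$.*

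*Proof -* Lemma 2.1 gives $\liminf\inf(\mathcal P_\delta^\varepsilon)\ge\inf(\mathcal P)$. For the converse, take a strictly feasible triple $(y,v,\theta)$.

In cases i) and ii), apply Theorem 3.1 with $\sigma_\delta=0$. The resulting triples belong to $\mathcal D^0_\delta$ for small $\delta$, and their costs tend to $J(y,v)$.

In case iii), use the triples constructed for the projected obstacle. By (2.1), the two discrete obstacles differ by at most $Ch^2$ in $L^2(Q)$. Relative to the interpolated obstacle, these triples therefore satisfy
$$\|w_\delta^-\|_{2,Q}\le Ch^2,\qquad\Big|\int_Q\theta_\delta w_\delta\Big|\le C\widetilde Mh^2 .$$
So they belong to $\mathcal D^\varepsilon_\delta$ if $C_*$ is large enough.

Condition (S) now gives the convergence of the values. The last assertion follows from (2.6). ■

**Remark 4.1.** The condition in ii) holds for lattice meshes, that is, meshes invariant under every translation taking one node to another. Indeed, suppose that the coefficients are constant and that $p$ is quadratic. Then $I_hp-p$ is periodic. Its stiffness product with an interior $\varphi_j$ equals its product, over one period, with $\sum_k\varphi_k=1$, and this is zero. Taylor's formula and freezing of the coefficients give $r_\delta=o(1)$ at such nodes. Since $r_\delta$ is bounded, a vanishing fraction of exceptional nodes does not matter. This covers the Kuhn triangulations of a cube and the uniform red refinements of any planar triangulation.

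### 4.2. An exact criterion.

Suppose that $\varepsilon=o(h^4)$ and that triples of $\mathcal D^\varepsilon_\delta$ converge weakly to $(y,v,\theta)$. By (2.4),
$$\int_Q\theta_\delta|w_\delta|=\int_Q\theta_\delta w_\delta+2\int_Q\theta_\delta w_\delta^-=o(h^2).\tag{4.1}$$
Put $\Psi=\mathcal L\psi+f(y)\in\mathcal C(\overline Q)$. By (2.2), (2.3) and (1.4),
$$\mathcal L_\delta w_\delta=B(v_\delta+\theta_\delta-\Psi)-r_\delta+o(1),\qquad\Psi=v+\theta\ \text{ a.e. in }Q_\theta .\tag{4.2}$$
Here $o(1)$ is an element of $\mathcal Y_\delta$ tending to $0$ in $L^2_{loc}(Q)$.

**Proposition 4.1.** *If in addition $(v_\delta,\theta_\delta)\to(v,\theta)$ in $L^2(Q)^2$, then $r_\delta\to0$ in $L^1(Q_\theta)$.*

*Proof -* Let $W_\delta$ be equal, on each cell, to the maximum of $h^{-2}|w_\delta|$ over that cell. By (4.1) and the equivalence of norms on affine functions, $\int_Q\theta_\delta W_\delta\to0$. Hence $W_\delta\to0$ in measure on $Q_\theta$.

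On a cell with $i\ge2$, the function $|\mathcal L_\delta w_\delta|$ is at most $C$ times the maximum of $W_\delta$ over a bounded number of neighbouring cells. Let $Z$ be compact and $U$ open, with $Z\subset Q_\theta\subset U\subset Q$. For every $s>0$,
$$\limsup\big|Z\cap\{|\mathcal L_\delta w_\delta|>Cs\}\big|\le C\limsup\big|U\cap\{W_\delta>s\}\big|\le C|U\setminus Q_\theta| .$$
So $\mathcal L_\delta w_\delta\to0$ in measure on $Q_\theta$. By (4.2), the same is true of $r_\delta$, which is bounded. ■

**Theorem 4.2.** *Let $\alpha>0$ and $\varepsilon=o(h^4)$. Suppose that $(\mathcal P)$ without the bound on $\theta$ has a unique solution $(\bar y,\bar v,\bar\theta)$, and that $\|\bar v\|_{q,Q}<M$ and $F(x,t,\bar y)<0$ on $\overline Q$. The following are equivalent:*

*i) $\inf(\mathcal P^\varepsilon_\delta)\to\inf(\mathcal P)$ for every $\widetilde M>\|\bar\theta\|_{q,Q}$;*

*ii) $r_\delta\to0$ in $L^1(Q_{\bar\theta})$.*

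*Proof -* That ii) implies i) follows from Theorem 3.1 and Lemma 2.1.

Assume i), and let $\widetilde M$ decrease slowly to $\|\bar\theta\|_{q,Q}$ as $\delta\to0$. We obtain feasible discrete triples with
$$J(y_\delta,v_\delta)\to J(\bar y,\bar v),\qquad\limsup\|\theta_\delta\|_{q,Q}\le\|\bar\theta\|_{q,Q}.$$
By Lemma 2.1 and uniqueness, they converge weakly to $(\bar y,\bar v,\bar\theta)$, and $v_\delta\to\bar v$ in $L^2(Q)$. By the uniform convexity of $L^q$, also $\theta_\delta\to\bar\theta$ strongly. Proposition 4.1 gives ii). ■

### 4.3. Locking on Union Jack meshes.

In this subsection $\Omega=]0,l[^d$ with $d\in\{2,3\}$, $A=-\Delta$, and the obstacle is interpolated.

Take a cubic grid of spacing $\bar h$. The *colour* of the node $\bar h\mathbf m$, $\mathbf m\in\mathbb Z^d$, is the number of odd components of $\mathbf m$. Each small cube has one vertex of colour $0$, and the opposite vertex has colour $d$. The $d!$ shortest edge paths between these two vertices define $d!$ simplices. They form the *Union Jack mesh*. Each simplex has exactly one vertex $p_c$ of each colour $c=0,\dots,d$.

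On such a simplex, $|\nabla z|^2=\bar h^{-2}\sum_c(z(p_{c+1})-z(p_c))^2$ for $z\in\mathcal Y_h$. We average over the simplices around an interior node and use the symmetries of the mesh. This gives
$$(A_hz)_j=-\frac{d+1}2\Big(\operatorname*{mean}_{n\text{ odd}}D^2_nz+\operatorname*{mean}_{n\text{ even}}D^2_nz\Big)(x_j).\tag{4.3}$$
Here $D_n^2$ is the central second difference quotient in direction $n$. A direction is called odd or even according to the parity of the corresponding component of $\mathbf m$, and an empty mean is $0$.

Up to a uniform $o(1)$, the defect $r_\delta$ at interior nodes is therefore as follows.

- At colours $0$ and $d$, it equals $\frac{d-1}{2d}\Delta\psi$.
- At colour $1$ when $d=2$, it equals $-\frac12\Delta\psi$.
- At colours $1$ and $2$ when $d=3$, it equals $-\partial_n^2\psi$, where $n$ is the direction whose parity differs from the other two.

Thus, at interior nodes of colour $c$,
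$$r_\delta\le-\gamma_c+o(1).\tag{4.4}$$
Here $\gamma_0=\gamma_d=-\frac{d-1}{2d}\Delta\psi$. For the other colours, $\gamma_c=\frac12\Delta\psi$ if $d=2$, and $\gamma_c=\min_n\partial_n^2\psi$ if $d=3$. We put
$$\gamma=\max(0,\gamma_0,\dots,\gamma_d).$$

The constraint (2.4) controls the negative part of $w_\delta$ in $L^2$. We need to control its negative nodal values.

**Lemma 4.1.** *If $\varepsilon=o(h^4)$ and $(y_\delta,v_\delta,\theta_\delta)\in\mathcal D^\varepsilon_\delta$, then*
$$\tau\sum_{i\ge1}\ \sum_{x_j\in\Omega}m_j\big(w_\delta^i(x_j)^-\big)^2=o(h^4).$$

*Proof -* Let $u^i$ solve
$$a(u^i,\cdot)+c_o\langle u^i,\cdot\rangle_\Omega=\langle v^i_\delta+\theta^i_\delta-f(y_\delta^i)-\partial y^i_\delta+c_oy^i_\delta,\cdot\rangle_\Omega .$$
Then $y_\delta^i=E_hu^i$, and $\tau\sum\|u^i\|_{H^2}^2\le C$ by (H3) and (2.5). By (2.1),
$$\big\|\nabla\big(w^i_\delta-u^i+\psi(t_i)\big)\big\|_{2,\Omega}\le Ch(1+\|u^i\|_{H^2}).$$
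Let $h\kappa^i_j$ be the oscillation of $\nabla w^i_\delta$ on $\operatorname{supp}\varphi_j$. The last estimate and Poincaré's inequality on $\mathbb B(x_j,h)\cap\Omega$ give $\tau\sum_{i,j}m_j(\kappa_j^i)^2\le C$.

For an interior node, $\operatorname{supp}\varphi_j$ contains $\mathbb B(x_j,\mu h)$ for all small $\mu$. Let $\mathbf p$ be one of the values of $\nabla w_\delta^i$ on this support. On the ball,
$$w^i_\delta(x)\le w_\delta^i(x_j)+\mathbf p\cdot(x-x_j)+\mu h^2\kappa_j^i .$$
Put $s=w_\delta^i(x_j)^-$. Either $s\le2\mu h^2\kappa^i_j$, or $w^i_\delta\le-s/2$ on half of the ball. Hence
$$s^2\le4\mu^2h^4(\kappa^i_j)^2+C(\mu h)^{-d}\int_{\operatorname{supp}\varphi_j}\big((w^i_\delta)^-\big)^2dx .$$
The sum in the statement is thus at most $C\mu^2h^4+C\mu^{-d}\varepsilon$. Since $\mu$ is arbitrarily small, the lemma follows. ■

**Proposition 4.2.** *Let $\varepsilon=o(h^4)$. If triples of $\mathcal D_\delta^\varepsilon$ on Union Jack meshes converge weakly to $(y,v,\theta)$, then*
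$$\liminf\|v_\delta-v\|^2_{2,Q}\ge4\int_Q\gamma\,\theta\,dx\,dt .$$

*Proof -* Fix a colour $c$. For $z\in\mathcal Y_\delta$, let $T_cz\in\mathcal V_\delta$ be equal, on each cell, to the value of $z$ at the vertex of colour $c$.

The supports of the basis functions of colour $c$ tile $\Omega$. Let $\Pi_c$ be the operator of averaging over the sets $\operatorname{supp}\varphi_j\times I_i$ of this tiling. It is an orthogonal projection and converges strongly to the identity. Moreover $T_cB=\Pi_c$ on $\mathcal V_\delta$. Put
$$\lambda_\delta=\Pi_c\theta_\delta\ge0,\qquad\tilde\theta_\delta=\lambda_\delta-\theta,\qquad\tilde v_\delta=\Pi_c(v_\delta-v).$$
Both $\tilde\theta_\delta$ and $\tilde v_\delta$ tend weakly to $0$ in $L^2(Q)$. For $0\le\chi\in\mathcal C_c(Q)$ we estimate
$$\mathcal I_\delta=\int_Q\chi\,\lambda_\delta\,T_c\mathcal L_\delta w_\delta$$
from above and from below.

*Step 1: upper bound.* Write $\mathcal L_\delta w_\delta=(B-I)\partial w_\delta+(\partial w_\delta+A_hw_\delta)$. By (2.5),
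$$\|(B-I)\partial w_\delta\|_{2,Q}\le Ch\|\nabla\partial w_\delta\|_{2,Q}\le Ch/\sqrt\tau\to0 .$$
The off-diagonal coefficients in (4.3) are nonpositive, and $\tau\ge h^2$. Denoting the nodal values of $w_\delta$ by $w^i_j$, we obtain at interior nodes
$$(\partial w_\delta+A_hw_\delta)^i_j\le Ch^{-2}\Big(|w^i_j|+(w_j^{i-1})^-+\sum_{k\sim j}(w^i_k)^-\Big),$$
where $k\sim j$ runs over the neighbours of $x_j$. Since $\chi$ has compact support, the negative parts contribute $o(1)$ to $\mathcal I_\delta$, by Lemma 4.1 and the Cauchy–Schwarz inequality. So does the first term, because (4.1) gives
$$\int_Q\lambda_\delta|T_cw_\delta|=\int_Q\theta_\delta|T_cw_\delta|\le C\int_Q\theta_\delta|w_\delta|=o(h^2).$$
Thus $\limsup\mathcal I_\delta\le0$.

*Step 2: lower bound.* By (4.2),
$$T_c\mathcal L_\delta w_\delta=\tilde v_\delta+\tilde\theta_\delta+(v+\theta-\Psi)-T_cr_\delta+o(1)\quad\text{in }L^2_{loc}(Q).$$
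We have $\lambda_\delta=\theta+\tilde\theta_\delta$ and $\theta(v+\theta-\Psi)=0$. Using (4.4) and the weak convergences, we get
$$\mathcal I_\delta\ge\int_Q\chi\,\tilde\theta_\delta(\tilde\theta_\delta+\tilde v_\delta)+\int_Q\chi\gamma_c\theta+o(1)\ge-\frac14\int_Q\chi\,\tilde v_\delta^2+\int_Q\chi\gamma_c\theta+o(1).$$
By Jensen's inequality, $\int_Q\chi\tilde v_\delta^2\le\int_Q(\Pi_c\chi)|v_\delta-v|^2$, and $\Pi_c\chi\to\chi$ uniformly. Together with Step 1, this yields
$$4\int_Q\chi\gamma_c\theta\le\int_Q\chi|v_\delta-v|^2+o(1).$$

*Step 3.* Add these inequalities over the colours, with weights $\chi_c\geq 0$ in $\mathcal C_c(Q)$ such that $\sum_c\chi_c\le1$. The supremum of $\sum_c\int_Q\chi_c\gamma_c\theta$ over such weights is $\int_Q\gamma\theta$. ■

**Theorem 4.3.** *Let $A=-\Delta$, let the obstacle be interpolated, and let the meshes be Union Jack meshes of a square or a cube. For every $\widetilde M$ and every $\varepsilon=o(h^4)$,*
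$$\liminf_{\delta\to0}\ \inf(\mathcal P^\varepsilon_\delta)\ \ge\ \min_{(y,v,\theta)\in\mathcal D}\Big\{J(y,v)+2\alpha\int_Q\gamma\,\theta\,dx\,dt\Big\}.\tag{4.5}$$
*Suppose moreover that $\alpha>0$ and that $\int_Q\gamma\bar\theta>0$ for every solution $(\bar y,\bar v,\bar\theta)$ of $(\mathcal P)$. Then there is $c_*>0$ such that*
$$\liminf_{\delta\to0}\ \inf(\mathcal P^\varepsilon_\delta)>\inf(\mathcal P)\qquad\text{whenever }0\le\varepsilon\le c_*h^4 .$$

*Proof -* Inequality (4.5) follows from Lemma 2.1 and Proposition 4.2. The minimum is attained, by the compactness of $\mathcal D$. Under the additional assumptions it is therefore larger than $\inf(\mathcal P)$.

Choose a number $m$ strictly between these two values. If no $c_*$ existed, we could find a subsequence $\delta_n$ with $\inf(\mathcal P_{\delta_n}^{h_n^4/n})<m$. This contradicts (4.5). ■

In the plane, $\gamma>0$ wherever $\Delta\psi\ne0$. So for $\alpha>0$ and a unique solution, the scheme fails as soon as the optimal contact force acts on a set of positive measure where $\Delta\psi\neq0$.

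### 4.4. An example.

Take $\Omega=]0,\pi[^2$, $T=2$, $A=-\Delta$, $b=0$, $f=0$, $F=-1$ and $J=\frac12\|v\|_{2,Q}^2$. For $s>0$, put
$$u=s\,e^{-t}\cos x_1,\qquad y_o=u(0),\qquad\psi=u+t-1 .$$
By monotonicity, there is only one complementary triple with $v=0$, namely
$$\bar y=u+(t-1)^+,\qquad\bar v=0,\qquad\bar\theta=1_{\{t>1\}} .$$
For $M>0$ and $\widetilde M>\|\bar\theta\|_{q,Q}$, it is the unique solution of $(\mathcal P)$, and it is strictly feasible. Since $\Delta\psi=-u$, we have $\int_Q\gamma\bar\theta>0$. We take $\varepsilon=0$ and the interpolated obstacle.

1. On Kuhn meshes, whose diagonals are all parallel, the discrete values tend to $\inf(\mathcal P)=0$, by Theorem 4.1 and Remark 4.1.

2. On Union Jack meshes with $M>|Q|^{1/q}$, the discrete problem is solvable for small $\delta$. To see this, apply Theorem 3.1 to the strictly feasible triple $(u+t,1,0)$, for which $Q_\theta$ is empty. Nevertheless, by Theorem 4.3, the discrete values stay away from $0$.

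3. On Union Jack meshes with $M$ small, $\mathcal D^0_\delta$ is empty for small $\delta$. Indeed, by compactness and the uniqueness above, $\int_Q\gamma\theta\ge\frac12\int_Q\gamma\bar\theta$ on $\mathcal D$ when $M$ is small. But a weak limit of feasible discrete triples would satisfy $4\int_Q\gamma\theta\le|Q|^{1-2/q}M^2$, by Proposition 4.2.

The second item, together with Theorem 4.1 iii), shows that the order $h^4$ is sharp.

**Remark 4.2.** An inconsistent obstacle does not always cause locking for large $\widetilde M$. So the words "for every $\widetilde M$" cannot be removed from Theorem 4.2.

Let $d=2$. Suppose that every point is within $Ch$ of an edge whose endpoints $p,p'$ are interior nodes of odd degree. The alternating sum of the means of $\phi\in\mathcal Y_h$ around $p$ equals $\frac13(\phi(p)+2\phi(p'))$, and symmetrically around $p'$. Together with (3.1), this gives $|\phi|_1\le C\|\Pi\phi\|_{1,\Omega}$. By duality, $r_\delta=B\sigma_\delta$ with $\|\sigma_\delta\|_{\infty,Q}\le C\|D_x^2\psi\|_{\infty,Q}$. In the example with $s$ small, Theorem 3.1 then gives convergence for $\varepsilon=0$ and all large $\widetilde M$.

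One obtains such a mesh from a Kuhn mesh by flipping the central diagonal in each block of $3\times3$ squares. At its nodes of degree $n\in\{5,7\}$, we have $r_\delta=(1-6/n)\Delta\psi+o(1)$. Thus condition ii) of Theorem 4.2 fails.

## 5. Conclusion.

The tolerance in the scheme of [4] does more than ensure feasibility. It also compensates for the difference, of order $h^2$, between the interpolant and the Ritz projection of the obstacle. Under (H1)–(H5), (S) and $h^2=o(\tau)$, convergence on all quasi-uniform meshes is obtained either by taking $\varepsilon=C_*h^4$, or by projecting the obstacle and taking $\varepsilon=0$.

We have not proved convergence rates, and we do not claim equality in (4.5). Identifying the exact limit on Union Jack meshes remains open.

## REFERENCES

[1] **A. Ahmad Ali, K. Deckelnick, M. Hinze**, *Global minima for optimal control of the obstacle problem*, arXiv:1810.08556.

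[2] **H. Antil, R. Khandelwal, U. Rakhimov**, *A discontinuous Galerkin method for optimal control of the obstacle problem*, arXiv:2312.12582.

[3] **M. Bergounioux**, *Optimal control of an obstacle problem*, Appl. Math. Optim., Vol. 36 (1997), p. 147-172.

[4] **M. Bergounioux, H. Zidani**, *A fully discrete approximation for control problems governed by parabolic variational inequalities*.

[5] **P. G. Ciarlet**, The Finite Element Method for Elliptic Problems, North-Holland, 1978.

[6] **L. M. Graves**, *Some mapping theorems*, Duke Math. J., Vol. 17 (1950), p. 111-114.

[7] **P. Grisvard**, Elliptic Problems in Nonsmooth Domains, Pitman, 1985.

[8] **T. Gustafsson, R. Stenberg, J. Videman**, *Mixed and stabilized finite element methods for the obstacle problem*, arXiv:1603.04257.

[9] **K. Hildebrandt, K. Polthier, M. Wardetzky**, *On the convergence of metric and geometric properties of polyhedral surfaces*, Geom. Dedicata, Vol. 123 (2006), p. 89-112.

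[10] **O. A. Ladyzhenskaya, V. A. Solonnikov, N. N. Ural'tseva**, Linear and Quasilinear Equations of Parabolic Type, AMS, 1968.

[11] **H. Lewy, G. Stampacchia**, *On the smoothness of superharmonics which solve a minimum problem*, J. Analyse Math., Vol. 23 (1970), p. 227-236.

[12] **V. G. Maz'ya**, Sobolev Spaces, Springer, 1985.

[13] **C. Meyer, O. Thoma**, *A priori finite element error analysis for optimal control of the obstacle problem*, SIAM J. Numer. Anal., Vol. 51 (2013), p. 605-628.

[14] **F. Tröltzsch**, Optimal Control of Partial Differential Equations, AMS, 2010.
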